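# One-Inclusion Graphs and Proper Learners with Optimal Evaluated Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghifam, Dziugaite, Moran and Roy proved that the evaluated conditional mutual information (eCMI) of a consistent learner determines its risk up to a logarithmic factor. They deduced an $O(d\log n)$ bound for the one-inclusion graph algorithm on classes of VC dimension $d$, and conjectured that a suitable probability assignment achieves $O(d)$.

We prove this conjecture. A deterministic assignment achieves eCMI at most $16d$. The eCMI can be kept at $O(d)$ even when the leave-one-out error must lie within any fixed factor $1+\varepsilon$ of the classical bound $d/(n+1)$. Both facts come from a transformation that removes the logarithm for an arbitrary learner, under all noiseless distributions at once. In contrast, on one class of dimension two, every rule that orients each graph optimally has eCMI $\Omega(\log n)$.

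We then turn to proper learning. A class with dual Helly number $k$ has a proper learner with eCMI $O(d\log k)$ and empirical risk $O(dk^2\log k/n)$. For a class with star number $\mathfrak s$, every empirical risk minimizer has eCMI $O(d\log(2\mathfrak s/d))$.

## 1 Introduction

The conditional mutual information (CMI) framework of Steinke and Zakynthinou [1] draws a training set of size $n$ from a supersample of size $2n$. It measures how much the learner reveals about this draw. In the evaluated version, eCMI, only the losses on the supersample are observed. We ask which classical learning guarantees this quantity can express without losing a logarithm.

Our starting point is the universality theorem of Haghifam, Dziugaite, Moran and Roy [2]. Write $R_{\mathcal D}(A)$ for the expected risk of a learner $A$, and $H_b$ for the binary entropy.

**Theorem 1.1** ([2, Thm. 5.1]). *For $n\ge2$, every consistent learner satisfies*
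$$\tfrac23R_{\mathcal D}(A)\le \mathrm{eCMI}_{\mathcal D}(A)/n\le H_b(R_{\mathcal D}(A))+R_{\mathcal D}(A)\log2 .$$

For the one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [3], this gives eCMI $O(d\log n)$. For proper learners, [2, Thm. 4.4 and Rem. 4.5] rule out any bound that depends on $d$ alone. Section 6 of [2] leaves four questions.

- **Q1.** Does every VC class have a one-inclusion probability assignment with eCMI $O(d)$? This is conjectured there, and proved for point functions.
- **Q2.** Do $\mathrm{eCMI}/n$ and the risk of a consistent learner always vanish at the same rate?
- **Q3.** Does a finite star number bound the eCMI of every empirical risk minimizer (ERM)?
- **Q4.** Does a finite dual Helly number allow a proper learner with bounded CMI and empirical risk $O(1/n)$?

The same authors later recovered the one-inclusion guarantee through a different, leave-one-out notion of information [4]. For eCMI itself, the best general result is due to Hanneke and Wang.

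**Theorem 1.2** ([5]). *Suppose a learner has expected risk at most $R(m)$ on $m$ examples, under every realizable distribution. Then a randomized majority of five copies has eCMI at most $1920\,nR(n/5)$ bits on every realizable supersample. Its expected empirical risk is at most $5R(n/5)$.*

Taking $R(m)=d/m$ gives $9600d$ bits, the first bound of order $d$. Hanneke and Wang also analyze a majority of three for random supersamples. These votes are improper and need not fit the sample, so in general they are not one-inclusion rules. Each voter also sees only a fixed fraction of the data, which costs a constant factor in the risk guarantee.

### 1.1 Contributions

1. We show that the logarithm in Theorem 1.1 is necessary for some learners, so the answer to Q2 is negative. It can nevertheless always be removed by modifying the learner. The modified learner is consistent, and it gives up only an $\varepsilon$ fraction of the sample size and a factor $1+\varepsilon$ in risk (Section 3).
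2. We prove the conjecture in Q1, with a deterministic assignment and with leave-one-out error arbitrarily close to $d/(n+1)$. We also show that optimizing the orientation of each graph can force the logarithm (Section 4).
3. We answer Q3 positively. We answer Q4 positively for eCMI, with a bound linear in $d$ (Section 5).

All of our results concern evaluated CMI. We do not settle the corresponding questions for the CMI of the whole hypothesis.

From [5] we take the strategy of bounding eCMI by the entropies of individual losses, after making rare mistakes much rarer. That paper obtains this effect from independent voters, following the majority-of-three analysis in [6]. In Sections 3 and 4 our voters may share almost all of their data, as in subsampled bagging [7], and hypercontractivity replaces independence.

## 2 Preliminaries

Examples are pairs $z=(x,y)\in\mathcal X\times\{0,1\}$, and $\ell(h,z)=\mathbb 1[h(x)\ne y]$. A distribution $\mathcal D$ is *noiseless* if some function has zero risk. It is *realizable* by a class $\mathcal H$ if that function can be taken in $\mathcal H$.

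Learners may be randomized. A learner is *consistent* if it almost surely fits its sample, and *proper* if its outputs lie in $\mathcal H$. The expected risk $R_{\mathcal D}(A)$ is taken at the sample size of $A$. Logarithms are natural, $d\ge1$ denotes the VC dimension of $\mathcal H$, and all selections are assumed measurable. We use the elementary bounds
$$H_b(p)\le p\log(e/p)\le\min\{\sqrt{2p},\,2p^{2/3}\}.\tag{1}$$

### 2.1 Evaluated conditional mutual information

Let $Z=(Z_{b,j})$, for $b\in\{0,1\}$ and $j\in[n]$, be i.i.d. from $\mathcal D$. Let $U$ be uniform on $\{0,1\}^n$ and independent of $Z$. The training sample is $S=(Z_{U_j,j})_{j\le n}$. We call the entry $(b,j)$ a *ghost* if $U_j\ne b$. With $L_{b,j}=\ell(A(S),Z_{b,j})$, define
$$\mathrm{eCMI}_{\mathcal D}(A)=I(L;U\mid Z)\le n\log 2 .$$
For a fixed supersample, $I^Z(L;U)$ denotes the corresponding mutual information.

### 2.2 One-inclusion rules

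The *one-inclusion graph* of a sequence of $n+1$ inputs has as vertices the labelings of that sequence by $\mathcal H$. Two vertices are adjacent if they differ in exactly one position.

A *probability assignment* splits each edge $g=\{v,v'\}$ into nonnegative weights with $f(g,v)+f(g,v')=1$. It is *deterministic* if all weights are $0$ or $1$. Its *out-degree* is $\max_v\sum_{g\ni v}f(g,v)$.

A *one-inclusion rule* fixes an assignment for each multiset of $n+1$ inputs. Given a realizable sample and a test input, it finds the vertices that agree with the sample. If there is only one, the rule predicts with it. If there are two, they form an edge $g=\{v,v'\}$, and the rule predicts with $v'$ with probability $f(g,v)$.

Such a rule is consistent. If its out-degree is always at most $\theta$, it makes at most $\theta$ expected leave-one-out mistakes on any realizable sequence. Its expected risk is then at most $\theta/(n+1)$. By [3], for every sample size there is a deterministic rule of out-degree at most $d$.

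## 3 Universality of eCMI without the Logarithm

The main result of this section applies to any learner, with no reference to a concept class.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$, and let $B$ be a learner on $m=\lfloor(1-\varepsilon)n\rfloor$ examples. There is a learner $A$ on $n$ examples such that, under every noiseless $\mathcal D$, $A$ is consistent and*
$$R_{\mathcal D}(A)\le(1+\varepsilon)R_{\mathcal D}(B),\qquad \frac{\mathrm{eCMI}_{\mathcal D}(A)}n\le\frac{20}{\varepsilon}\log\frac2\varepsilon\cdot R_{\mathcal D}(B).$$

Changing the learner cannot be avoided. The following is proved in Appendix A.

**Proposition 3.2.** *There are a fixed noiseless $\mathcal D$ and consistent learners $A_n$, for $n\ge4$, with $R_{\mathcal D}(A_n)=1/n$ and $\mathrm{eCMI}_{\mathcal D}(A_n)\ge\frac12\log(n/4)$.*

### 3.1 Votes over overlapping subsamples

Throughout, $0\le m<n$, and $I$ is a uniformly random $m$-subset of $[n]$. We fix $\rho\in(0,1)$ with $\rho\ge m/n$, and put $\kappa=(1+\rho)/(1-\rho)$.

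We use the small-set expansion theorem, a consequence of hypercontractivity [8, Ch. 9]. It states that if $F:\{0,1\}^n\to\{0,1\}$ has mean $p$, then its Fourier coefficients satisfy
$$\sum_{J\subseteq[n]}\rho^{|J|}\hat F(J)^2\le p^{2/(1+\rho)}.\tag{2}$$

**Lemma 3.3.** *For each $m$-subset $I$, let $f_I:\{0,1\}^n\to[0,1]$ depend only on the coordinates in $I$. For $\delta>0$, put $a=\mathbb E f_I(U)$ and $p=\mathbb P(\mathbb E_If_I(U)\ge\delta)$. Then $p^{2\rho/(1+\rho)}\le a/\delta^2$.*

*Proof.* Let $F$ be the indicator of the event defining $p$. Let $F_I$ be its conditional expectation given the coordinates in $I$, which keeps exactly the Fourier coefficients indexed by subsets of $I$. Since $\mathbb P(J\subseteq I)\le(m/n)^{|J|}$, Parseval's identity and (2) give $\mathbb EF_I^2\le p^{2/(1+\rho)}$. By Cauchy–Schwarz and $f_I^2\le f_I$,
$$\delta p\le\mathbb E[f_IF]=\mathbb E[f_IF_I]\le\sqrt a\;p^{1/(1+\rho)}.$$
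Rearranging proves the claim. ∎

For a learner $B$ on $m$ examples, define
$$w(S,z)=\mathbb E\,\ell(B(S_I),z),$$
where the expectation is over $I$ and the randomness of $B$. Say that $A$ is *$\delta$-guarded by $B$* if, almost surely, every supersample entry $z$ on which $A$ errs is a ghost with $w(S,z)\ge\delta$.

**Lemma 3.4.** *If $A$ is $\delta$-guarded by $B$ and $0<\delta\le1/2$, then*
$$\frac{\mathrm{eCMI}_{\mathcal D}(A)}n\le\Big(\log(2e)+2\kappa\log\frac1\delta\Big)R_{\mathcal D}(A)+\frac\kappa eR_{\mathcal D}(B).\tag{3}$$
*If moreover $\delta=1/2$ and $m\le n/2$, then $\mathrm{eCMI}_{\mathcal D}(A)\le8nR_{\mathcal D}(B)$.*

*Proof.* For an entry $t=(b,j)$, let
$$p_t=\mathbb P(L_t=1\mid Z,\,U_j\ne b),\qquad a_t=\mathbb E[w(S,Z_t)\mid Z,\,U_j\ne b].$$
A ghost is independent of the training sample, so $\mathbb Ep_t=R_{\mathcal D}(A)$ and $\mathbb Ea_t=R_{\mathcal D}(B)$. Given $Z$, the bit $L_t$ has mean $p_t/2$. Subadditivity of entropy gives
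$$I^Z(L;U)\le\sum_tH_b(p_t/2).\tag{4}$$

Fix $Z$ and $t$, and drop the subscript $t$. Apply Lemma 3.3 to the expected loss of $B(S_I)$ on $Z_t$, viewed as a function of $U$ with $U_j$ replaced by $1-b$. Since $A$ is guarded,
$$p^{1-1/\kappa}=p^{2\rho/(1+\rho)}\le a/\delta^2.\tag{5}$$
For $p>0$ this says $\log(1/p)\le\kappa\log(a/(\delta^2p))$. Using (1) and $p\log(a/p)\le a/e$, we obtain
$$2H_b(p/2)\le p\log(2e)+2\kappa p\log(1/\delta)+\kappa a/e .$$
Summing over the $2n$ entries and taking expectations proves (3).

For the second claim, take $\rho=1/2$ and put $q=p/2$. Markov's inequality gives $q\le a$, and (5) gives $(q/4)^{2/3}\le a$. If $q\ge1/16$, then $q\log(e/q)\le a\log(16e)$. If $q<1/16$, then
$$q\log(e/q)\le a\cdot4^{2/3}q^{1/3}\log(e/q)\le a\log(16e),$$
because $q^{1/3}\log(e/q)$ increases on $(0,e^{-2})$. As $\log(16e)<4$, the claim follows from (4). ∎

To build guarded learners we clip the vote. Define
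$$\varphi_\delta(u)=\begin{cases}0&u<\delta,\\ u&\delta\le u\le1-\delta,\\ 1&u>1-\delta.\end{cases}$$
This function satisfies
$$\varphi_\delta(u)+\varphi_\delta(1-u)=1,\qquad\varphi_\delta(u)\le u/(1-\delta).\tag{6}$$

*Proof of Theorem 3.1.* Put $\delta=\varepsilon/2$, and draw $\xi$ uniformly from $[0,1]$. On a training input, $A$ returns the observed label. On any other $x$, it returns $1$ exactly when $\xi<\varphi_\delta(w(S,(x,0)))$.

Under a noiseless distribution, $A$ is consistent. By (6), it errs on an example $z$ with probability at most $\varphi_\delta(w(S,z))$. Hence $A$ is $\delta$-guarded by $B$, and
$$R_{\mathcal D}(A)\le R_{\mathcal D}(B)/(1-\delta)\le(1+\varepsilon)R_{\mathcal D}(B).$$
Take $\rho=1-\varepsilon$, so that $1\le\kappa\le2/\varepsilon$. The right side of (3) is then at most
$$\big(2\log(2e)+4\kappa\log(1/\delta)+\kappa/e\big)R_{\mathcal D}(B)\le10\kappa\log(1/\delta)\,R_{\mathcal D}(B).\qquad∎$$

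## 4 Optimal eCMI for the One-Inclusion Graph

We now prove the conjecture in Q1.

**Theorem 4.1.** *Let $\mathcal H$ have VC dimension $d$, let $n\ge1$, and let $\varepsilon\in(0,1]$.*

*(a) Some deterministic one-inclusion rule has out-degree at most $4d$ and satisfies $\mathrm{eCMI}_{\mathcal D}\le16d$ for every realizable $\mathcal D$.*

*(b) There are a randomized rule of out-degree at most $(1+\varepsilon)d$ and a deterministic rule of out-degree at most $\lceil(1+\varepsilon)d\rceil$ that both satisfy, for every realizable $\mathcal D$,*
$$\mathrm{eCMI}_{\mathcal D}\le\frac{80d}\varepsilon\log\frac4\varepsilon .$$

*(c) Some deterministic rule has out-degree at most $8d$ and satisfies $I^Z(L;U)\le128d$ for every realizable supersample $Z$.*

**Remark 4.2.** The order $d$ is optimal, by the first inequality of Theorem 1.1 and the $\Omega(d/n)$ lower bound on risk [3]. Part (c) holds in the same worst-case sense as Theorem 1.2. With $\varepsilon=1/d$, part (b) shows that one extra unit of out-degree suffices to make the eCMI bounded in $n$.

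*Proof of Theorem 4.1.* Fix $m<n$ and $\delta\in(0,1/2]$. Let $B$ be a deterministic one-inclusion rule on $m$ examples with out-degree at most $d$.

**The assignment.** Consider a sequence of $n+1$ inputs. For a vertex $v$, let $T^v$ be the sequence labeled by $v$. If $g=\{v,v'\}$ is an edge in position $i$, set
$$f(g,v)=\varphi_\delta\big(w(T^v_{-i},T^v_i)\big),$$
where $T^v_{-i}$ omits position $i$. The two endpoints give the same training sample and opposite test labels. By (6), $f$ is therefore a probability assignment. Since $B$ is symmetric, $f$ does not depend on the ordering of the inputs.

**Its out-degree.** Choose a position $i$ uniformly, and then $m$ other positions uniformly. This is the same as choosing a uniform $(m+1)$-subset and leaving out a uniform member. The leave-one-out guarantee of $B$ therefore gives
$$\frac1{n+1}\sum_{i=1}^{n+1}w(T^v_{-i},T^v_i)\le\frac d{m+1}.$$
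By (6), the out-degree of $f$ is at most
$$\theta=\frac{(n+1)\,d}{(m+1)(1-\delta)} .$$

**Rounding.** We use the flow argument of [3], restricted to the support of $f$. Join a source to each edge $g$ with capacity $1$. Join $g$, with capacity $1$, to each endpoint $v$ for which $f(g,v)>0$. Join each vertex to a sink with capacity $\lceil\theta\rceil$.

The assignment $f$ is a flow that saturates the source, so an integral flow does as well. This gives a deterministic assignment of out-degree at most $\lceil\theta\rceil$ that vanishes wherever $f$ does. Fix one for each multiset of inputs.

Both the randomized rule and its rounding are consistent, and they err on $z$ only if $w(S,z)\ge\delta$. Thus both are $\delta$-guarded by $B$.

**Part (a).** Take $m=\lfloor n/2\rfloor$ and $\delta=1/2$. Then $\theta\le4d$ and $nR_{\mathcal D}(B)\le2d$. Apply the second claim of Lemma 3.4.

**Part (b).** Take $\delta=\varepsilon/4$. If $n<2/\delta$, use the rule of [3], whose eCMI is at most $n\log2\le8/\varepsilon$. Otherwise let $m+1=\lceil(1-\delta)(n+1)\rceil$. Then
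$$\theta\le d/(1-\delta)^2\le(1+\varepsilon)d,\qquad m\le(1-\delta/2)n .$$
With $\rho=1-\delta/2$ we have $\kappa\le16/\varepsilon$. For either rule $A$, both $nR_{\mathcal D}(A)$ and $nR_{\mathcal D}(B)$ are at most $2d$. By (3),
$$\mathrm{eCMI}_{\mathcal D}(A)\le2d\Big(\log(2e)+\frac{32}\varepsilon\log\frac4\varepsilon+\frac{16}{e\varepsilon}\Big)\le\frac{80d}\varepsilon\log\frac4\varepsilon .$$

**Part (c).** Take $m=\lfloor n/4\rfloor$ and $\delta=1/2$, so that $\theta\le8d$. Fix a realizable $Z$ and an entry $t=(b,j)$, and let $p_t$ be as in Lemma 3.4. Put
$$f_I=\mathbb 1[j\notin I]\,\ell(B(S_I),Z_t),\qquad a'_t=\mathbb E_{I,U}f_I .$$
These functions do not depend on $U_j$. Since $\mathbb P(j\in I)\le1/4$, a mistake at $t$ implies $\mathbb E_If_I\ge1/4$. Lemma 3.3, with $\rho=1/4$ and threshold $1/4$, gives $p_t^{2/5}\le16a'_t$. By (1),
$$H_b(p_t/2)\le\sqrt{p_t}\le16a'_t .$$
When $j\notin I$, the bit $U_j$ is independent of $S_I$. Hence
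$$\sum_ta'_t=2\,\mathbb E_{I,U}\sum_{j\notin I}\ell(B(S_I),S_j)\le\frac{2(n-m)d}{m+1}\le8d,$$
again by the leave-one-out guarantee of $B$. Now apply (4). ∎

### 4.1 A limitation of optimal orientations

The one-inclusion algorithm is often defined by minimizing the out-degree on each graph. Theorem 4.1(b) cannot be extended to that benchmark, however ties are broken.

For a graph $G$, let $\theta^*(G)$ be the least out-degree of a deterministic assignment. Call a rule *nearly optimal* if its out-degree on every one-inclusion graph $G$ is at most $\frac98\theta^*(G)$. This includes all optimal deterministic rules and all optimal randomized rules.

**Theorem 4.3.** *There is a class of VC dimension $2$ with the following property. For every sufficiently large $n$, there is a realizable $\mathcal D$ under which every nearly optimal rule has $\mathrm{eCMI}_{\mathcal D}=\Omega(\log n)$.*

The proof is in Appendix B. It shows that the dependence on $n$ in [2, Cor. 5.4] is tight for these rules.

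## 5 eCMI of Proper Learning

Both results of this section follow from one estimate, proved in Appendix C. It counts labelings on the points where mistakes are likely, and sums entropies on the others.

**Lemma 5.1.** *Let $A$ be proper. Suppose $\pi$ is a $[0,1]$-valued function on examples such that $\mathbb P(L_t=1\mid Z_t)\le\pi(Z_t)$ for every entry $t$. If $n\,\mathbb E_{z\sim\mathcal D}\sqrt{\pi(z)}\le\Lambda d$ for some $\Lambda\ge1$, then*
$$\mathrm{eCMI}_{\mathcal D}(A)\le d(7+4\log\Lambda).$$

### 5.1 Classes with finite star number

The *star number* $\mathfrak s\ge d$ is the largest length of a realizable sequence that stays realizable when any single label is flipped.

**Theorem 5.2.** *For every ERM $A$ and every realizable $\mathcal D$,*
$$\mathrm{eCMI}_{\mathcal D}(A)\le d\big(7+4\log(2\mathfrak s/d)\big).$$

*Proof.* Let $m=\lfloor n/2\rfloor$. Say that a sample leaves $x$ *undecided* if two hypotheses of $\mathcal H$ consistent with it disagree at $x$. For $z=(x,y)$, let $a(z)$ be the probability that $m$ i.i.d. examples leave $x$ undecided.

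In a realizable sequence of length $m+1$, consider the inputs left undecided by the other $m$ examples. Any one of their labels can be flipped, so there are at most $\mathfrak s$ of them. By exchangeability, $\mathbb Ea(z)\le\mathfrak s/(m+1)\le2\mathfrak s/n$, as in [9] and [2, App. D].

An ERM errs only on a ghost whose input is left undecided by $S$. That input is then left undecided by each of two disjoint blocks of $m$ training examples. The blocks are independent of each other and of the ghost. So Lemma 5.1 applies with $\pi=a^2$ and $\Lambda=2\mathfrak s/d$. ∎

**Remark 5.3.** Theorem 4.9 of [2] bounds the CMI of one particular ERM, using Hanneke's risk bound [9] as an input. Theorem 5.2 covers every ERM. Together with Theorem 1.1, it yields the expected risk $O(d\log(2\mathfrak s/d)/n)$ as a consequence.

### 5.2 Classes with finite dual Helly number

The *dual Helly number* [10] is the least $k\ge2$ such that every unrealizable set of labeled examples, finite or infinite, has an unrealizable subset of size at most $k$.

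**Theorem 5.4.** *Suppose $\mathcal H$ has dual Helly number $k$. For every $n$ there is a proper learner $A$ such that, under every realizable $\mathcal D$,*
$$\mathrm{eCMI}_{\mathcal D}(A)=O(d\log k).$$
*Its expected empirical risk and its expected risk are both $O(dk^2\log k/n)$.*

This matches the dependence on $d$, $k$ and $n$ in the proper learning bound of [10]. The proof is in Appendix D.

## 6 Remaining Gaps and Open Questions

Theorem 4.1 allows out-degree $(1+\varepsilon)d$, and Theorem 4.3 excludes the optimum of each individual graph. We do not know whether out-degree at most $d$ is compatible with eCMI $O(d)$. We also do not know the best dependence on $\varepsilon$ in Theorem 3.1.

Our arguments control mistakes on the supersample only, whereas a hypothesis can reveal its training set through its values elsewhere. They therefore do not answer Q4 in its original CMI form, and they do not give a learner with CMI $O(d)$.

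## References

[1] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.

[2] M. Haghifam, G. K. Dziugaite, S. Moran and D. M. Roy. Towards a unified information-theoretic framework for generalization. NeurIPS 2021. arXiv:2111.05275.

[3] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.

[4] M. Haghifam, S. Moran, D. M. Roy and G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. ISIT 2022.

[5] S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

[6] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? COLT 2024.

[7] P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics* 30, 2002.

[8] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

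[9] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR* 17, 2016.

[10] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 1989.

## A Proof of Proposition 3.2

Let inputs be uniform on the circle $\mathbb R/\mathbb Z$, and let every label be $0$. Let $T$ be the sum of the training inputs. The learner predicts $1$ on the arc $[T,T+1/n)$ with the training inputs removed, and $0$ elsewhere. It is consistent and has risk $1/n$. Since it is deterministic, its eCMI equals $H(L\mid Z)$. Moreover,
$$r:=\mathbb P(L\ne0)=1-(1-1/n)^n\ge1/2 .$$

Run the learner again on the same $Z$ with an independent selector $U'$, obtaining $T'$ and $L'$. For fixed $U\ne U'$, the sums $T$ and $T'$ are independent and uniform, because each has a summand that the other lacks. They are also independent of the entries that are ghosts in both runs.

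If $L=L'\ne0$, one of these common ghosts lies in both arcs. Therefore
$$\mathbb P(L=L'\ne0)\le n\cdot n^{-2}+2^{-n}\le2/n .$$
The left side equals $\mathbb E[\mathbb 1[L\ne0]P_Z(L)]$, where $P_Z$ is the conditional mass function of $L$ given $Z$. Jensen's inequality, applied conditionally on $L\ne0$, gives
$$H(L\mid Z)\ge\mathbb E\Big[\mathbb 1[L\ne0]\log\frac1{P_Z(L)}\Big]\ge r\log\frac{rn}2\ge\frac12\log\frac n4 .\qquad∎$$

## B Proof of Theorem 4.3

**The class.** The domain consists of disjoint *branches* $\{s_j,a_j,b_j,c_j\}$, for $j\ge0$. Identify each hypothesis with its set of positive points. The class consists of $\emptyset$ and, for each $j$, the four sets
$$\{s_j\},\quad\{s_j,a_j\},\quad\{s_j,b_j\},\quad\{s_j,a_j,b_j,c_j\}.$$
It shatters $\{a_j,b_j\}$. A shattered set lies within one branch, where there are only five labelings. So the VC dimension is $2$.

**The distribution.** Let $M=\lfloor\sqrt n\rfloor$ and $K=\log(4M)$. All labels are $0$. For $j\in[M]$, give mass $1/n$ to each of $s_j,a_j,b_j$, and mass $K/n$ to $c_j$. Put the remaining mass on $c_0$.

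For $j\in[M]$, let $E_j$ be the event that:

- $S$ contains $a_j$ and $b_j$ exactly once each, and contains neither $s_j$ nor $c_j$;
- $S$ contains $c_i$ for every $i\in[M]\setminus\{j\}$.

These events are disjoint. The first condition has probability
$$\frac{n-1}n\Big(1-\frac{3+K}n\Big)^{n-2}=(1+o(1))\frac{e^{-3}}{4M}.$$
Given the first condition, the second fails with probability at most $M(1-K/n)^{n-2}=1/4+o(1)$. Thus $\mathbb P(E_j)\ge1/(120M)$ for large $n$.

**A forced mistake.** On $E_j$, consider the graph $G$ of the training inputs together with $s_j$. Nonzero labelings from different branches are not adjacent. Every cycle therefore lies within the labelings of one branch, including the zero labeling.

Branch $0$ contributes at most one edge, and branches beyond $M$ contribute none. Consider a branch $i\in[M]\setminus\{j\}$. Only one of its vertices is positive on $c_i$, which occurs in the sequence. That vertex has degree at most one, so it lies on no cycle.

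A cycle would then need the other four hypotheses, including $\emptyset$, to give four distinct vertices. This requires $a_i$ to occur. But only one of those four is positive on $a_i$, and it has at most one neighbor among the rest. So branch $i$ has no cycle.

Branch $j$ consists of a four-cycle and an edge $g$ joining $\{s_j\}$ to $\emptyset$. Hence $G$ has exactly one cycle, and $\theta^*(G)=1$.

Under a nearly optimal rule, the four cycle vertices carry total weight at most $9/2$. The cycle edges account for weight $4$, so $f(g,\emptyset)\ge1/2$. On $E_j$, the rule therefore errs at $s_j$ with probability at least $1/2$.

**The information revealed.** Let $\mathcal E$ be the event that $L$ has at most $2160$ ones and that, for some $j\in[M]$:

- $L$ records a mistake on a copy of $s_j$;
- $Z$ has at least $K/2$ copies of $c_j$, and all its copies of $c_j$ are ghosts.

The ghost sample is independent of $S$ and of the learner's randomness. For large $n$, with probability at least $1/2$ it contains both $s_j$ and at least $K/2$ copies of $c_j$. The two listed conditions therefore hold for some $j$ with probability at least $1/480$.

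Since $\theta^*\le2$ on every graph, the expected number of ones in $L$ is at most $9/4$. Markov's inequality gives
$$\mathbb P(\mathcal E)\ge\frac1{480}-\frac1{960}=\frac1{960}.$$

Let $\mathbb Q$ be the law obtained by keeping $(Z,L)$ and redrawing $U$ independently. If $L$ has at most $2160$ ones, at most $2160$ indices $j$ are candidates. For each of them, the second condition has probability at most $2^{-K/2}$. So $\mathbb Q(\mathcal E)\le2160\cdot2^{-K/2}$. By data processing,
$$\mathrm{eCMI}_{\mathcal D}=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2=\Omega(\log n).\qquad∎$$

## C Proof of Lemma 5.1

Call an entry $t$ *heavy* if $\pi(Z_t)>\Lambda^{-6}$, and let $N$ be the number of heavy entries. Markov's inequality gives
$$\mathbb EN\le2n\Lambda^3\,\mathbb E\sqrt\pi\le2\Lambda^4d .$$
Given $Z$, the Sauer–Shelah lemma allows at most $(e(N+d)/d)^d$ loss patterns on the heavy entries. By Jensen's inequality, their conditional entropy is at most
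$$d\log\big(e(1+2\Lambda^4)\big)\le d(3+4\log\Lambda).$$

For the other entries, condition on $Z_t$ alone, which can only increase the conditional entropy. If $t$ is not heavy, (1) gives
$$H_b\big(\mathbb P(L_t=1\mid Z_t)\big)\le2\pi(Z_t)^{2/3}\le2\sqrt{\pi(Z_t)}/\Lambda .$$
These entries contribute at most $4d$ in expectation. Adding the two parts bounds $H(L\mid Z)$, and hence the eCMI. ∎

## D Proof of Theorem 5.4

**The learner.** Let $J=4k$ and $m=\lfloor n/J\rfloor$. Run a fixed deterministic ERM on $J$ disjoint blocks of $m$ examples, obtaining $J$ voters. Let $\mathcal C$ be the set of all labeled examples on which at most three voters err.

Any $k$ members of $\mathcal C$ exclude at most $3k<J$ voters, so they are realizable. By the definition of $k$, some $h\in\mathcal H$ agrees with all of $\mathcal C$. The learner outputs such an $h$. This projection step comes from [10].

Let $a(z)$ be the probability that the ERM errs on $z$ when trained on $m$ i.i.d. examples. If $h$ errs on an entry $Z_t$, then at least four voters do. At least three of them were trained on blocks that avoid the column of $t$. Such blocks are independent of each other and of $Z_t$. Therefore
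$$\mathbb P(L_t=1\mid Z_t,U)\le\pi(Z_t),\qquad\text{where }\pi(z)=\min\{1,(Ja(z))^3\}.\tag{7}$$

**A tail bound.** Following an argument of [6], we show that for a universal constant $C'$,
$$\mathcal D\{a>u\}\le\frac{C'd}{m+1}\cdot\frac{\log(2/u)}u,\qquad0<u\le1.\tag{8}$$
We use the classical bound of [11] in expectation. After $N\ge0$ i.i.d. realizable examples, the largest risk of a consistent hypothesis of $\mathcal H$ has expectation at most $Cd\log(2+N/d)/(N+1)$.

Suppose $\beta=\mathcal D\{a>u\}$ is positive. Let $N\sim\mathrm{Bin}(m,\beta)$ count the examples of one block that fall in $\{a>u\}$. Under $\mathcal D$ conditioned on this set, the ERM has expected risk at least $u$. Applying the classical bound to the conditional distribution gives
$$u\le Cd\;\mathbb E\frac{\log(2+N/d)}{N+1}.$$
For $N'\sim\mathrm{Bin}(m+1,\beta)$, we have
$$\frac{(m+1)\beta}{r+1}\,\mathbb P(N=r)=\mathbb P(N'=r+1).$$
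With $y=(m+1)\beta/d$, this identity and Jensen's inequality give $uy\le C\log(2+y)$. Hence $y\le C'u^{-1}\log(2/u)$, which is (8).

**Conclusion.** Integrating (8) gives
$$\mathbb E\sqrt\pi=\int_0^1\mathcal D\{a>t^{2/3}/J\}\,dt=O\Big(\frac{dJ\log J}{m+1}\Big)=O\Big(\frac{dk^2\log k}n\Big).$$
By (7), the expected empirical risk and the expected risk are both at most $\mathbb E\pi\le\mathbb E\sqrt\pi$. Finally, Lemma 5.1 with $\Lambda=O(k^2\log k)$ gives $\mathrm{eCMI}_{\mathcal D}(A)=O(d\log k)$. ∎
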